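# Parallel Oracle Complexity of Convex Nested Stochastic Composite Optimization: Polylogarithmic in Depth for Euclidean-Nonexpansive Layers

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods for convex nested stochastic composite optimization (NSCO) query the $k$ layers one after another, so a single iteration takes $k$ rounds of oracle calls. We show that this sequential cost can be removed. Suppose that the layers are convex and globally Lipschitz in the Euclidean norm, that all but the innermost are nondecreasing, and that all intermediate dimensions are at most $m$. Then the value and an $\epsilon$-subgradient of the composition can be computed in $(m\log(kmR/\epsilon))^{O(1)}$ rounds of polynomially many stochastic oracle calls. Here $R$ is a scale parameter containing the products of the layers' Lipschitz constants. No smoothness is needed. For nonexpansive layers, this gives an optimization method whose number of rounds is polynomial in the dimensions and polylogarithmic in the depth and the relative accuracy. We also show that the choice of norm matters. If the layers are nonexpansive in the maximum norm instead, then for every $\delta>0$, any randomized method with polynomially many calls per round needs $k^{1/3-\delta}$ rounds, even for polylogarithmic width and constant accuracy. Both results count rounds of oracle calls, not arithmetic operations.

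## 1 Introduction

### 1.1 Motivation

We study the nested problem
$$\min_{x\in X}\{f(x):=f_1\circ f_2\circ\cdots\circ f_k(x)\},\tag{1.1}$$
where each layer is available through its own stochastic first-order oracle. Early methods for such problems [18, 19] had rates that deteriorate quickly with $k$. Zhang and Lan [20] asked whether a convex nested problem can be solved as efficiently as a problem without nesting. They showed that layerwise convexity and monotonicity restore the one-layer sample complexity $O(1/\epsilon^2)$.

Nesting has a second cost, which sample complexity does not measure. The point at which $f_i$ should be queried depends on the answers of all layers inside it. The stochastic sequential dual method of [20] therefore visits the layers in turn, as does backpropagation. Larger batches do not shorten this chain of dependence. If a *round* is a batch of simultaneous oracle calls, then merely evaluating $f$ appears to take $k$ rounds.

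Known techniques reduce this cost only polynomially. One can introduce a variable for each intermediate value and obtain a convex program in about $km$ variables. An interior-point method then takes $\tilde O(\sqrt{km})$ Newton steps; see [14] and the discussion in [7, Section 1.2]. The bounds for general parallel methods [4, 5, 10] grow at least like the cube root of the dimension, and some polynomial dependence on dimension is unavoidable for unstructured problems [13, 3, 6, 4]. Parallel-in-time and parallel Newton methods [12, 11, 8] update all layers at once, but their fast convergence relies on smoothness and conditioning assumptions, or on a good coarse model.

This suggests the counterpart of Zhang and Lan's question for rounds: can a convex nested problem be solved in a number of rounds that is nearly independent of its depth?

Table 1: Dependence of the number of rounds on the depth, up to factors polynomial in the dimensions and in $\log(kR/\epsilon)$

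| Layers nonexpansive in | Sequential methods | Interior-point methods | This paper |
|---|---|---|---|
| Euclidean norm | $k$ | $\sqrt k$ | upper bound $1$ |
| Maximum norm | $k$ | $\sqrt k$ | lower bound $k^{1/3-\delta}$ |

In the second row, the scale $R$ is measured in the maximum norm.

### 1.2 Our Contributions

Let $X\subset\mathbb R^d$ be convex and compact. We make the following assumption.

**Assumption 1** *Each $f_i$ is defined on a whole Euclidean space, has at most $m$ components, all convex, and is $M_i$-Lipschitz in the Euclidean norm, with $M_i>0$. The layers $f_1,\dots,f_{k-1}$ are nondecreasing.*

The monotonicity requirement is slightly stronger than that of [20], which makes exceptions for affine layers. Put $P_i:=M_1\cdots M_{i-1}$, with $P_1:=1$, and let $R$ be a known number such that
$$R\ \ge\ 2P_{k+1}\max_{x\in X}\|x\|+2\sum_{i=1}^kP_i\|f_i(0)\|.\tag{1.2}$$
The products $P_i$ enter the worst-case bounds of [20] polynomially. They enter our bound on rounds only through $\log R$.

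Firstly, we answer the question positively in the Euclidean setting. Under Assumption 1, an $\epsilon$-accurate supporting affine function of $f$ can be computed at any point of $X$ in $(m\log(kmR/\epsilon))^{O(1)}$ rounds. Problem (1.1) can be solved with $O(d\log(R/\epsilon))$ such computations (Theorem 2). If $R/\epsilon$ is polynomial in $k$, the dependence on depth is polylogarithmic. To our knowledge, all earlier bounds that are polynomial in the width are also polynomial in the depth.

Secondly, we show that the same conclusion fails for the maximum norm (Theorem 3). In our hard instances, every partial composition is $\sqrt m$-Lipschitz in the Euclidean norm. Hence the products in (1.2) cannot be replaced by the actual Lipschitz constants of the partial compositions.

The upper bound uses the fact, also central to [20], that the dual variable of a layer can be chosen row by row. For a monotone, convex, nonexpansive layer, every matrix obtained in this way is a nonnegative contraction. We deduce that a layer is hard to predict only to the extent that it shrinks certain vectors. Shrinkage telescopes along the chain, so the total difficulty does not grow with its length.

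The upper bound is a classification result. Its polynomial has a large degree, and its sample complexity is polynomial but not $O(1/\epsilon^2)$. Between rounds, the method makes sequential passes through explicit piecewise linear models. These passes use no oracle.

Section 2 develops the structure of nonexpansive chains. Section 3 presents the method, and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 gives examples, and Section 7 concludes.

### 1.3 Notations & Terminology

- $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf 1$ is the all-ones vector. Inequalities, positive and negative parts $v_\pm$, and the minimum $v\wedge w$ are componentwise. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$.
- A call to layer $i$ at $y$ returns unbiased estimates of $f_i(y)$ and of a fixed subgradient matrix $f_i'(y)$. Their variances are at most $\sigma_{f_i}^2$ and $\sigma_{\pi_i}^2$, the latter in the Frobenius norm. Different calls use independent noise. We put $\sigma:=\max_i(P_i\sigma_{f_i}/R+\sigma_{\pi_i}/M_i)$.
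- A *round* is a collection of calls, to any layers, whose query points depend only on earlier rounds and on internal randomness.
- We use the standard inexact form of the center-of-gravity method [15]. Let $\varphi$ be convex on a convex body $K\subset\mathbb R^n$, with range of length at most $V$. Suppose that at any $x\in K$ we can obtain an affine function $l$ with $l\le\varphi+\delta$ on $K$ and $l(x)\ge\varphi(x)-\delta$. Then $O(n\log(2+V/\delta))$ such queries give an $O(\delta)$-minimizer.

## 2 Nonexpansive Chains

### 2.1 Reformulation

Until Theorem 2, we index layers in the order in which they are applied. A *normalized chain* consists of maps $F_1,\dots,F_k:\mathbb R^m\to\mathbb R^m$ that are componentwise convex, nondecreasing and $1$-Lipschitz, where $k=2^L$. An input $y_0$ is *admissible* if
$$\|y_0\|+\sum_i\|F_i(0)\|\le1.$$
We want to approximate the trajectory $y_0^*:=y_0$, $y_i^*:=F_i(y^*_{i-1})$. It satisfies $\|y_i^*\|\le1$, so it lies in $Y:=[-1,1]^m$.

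Let $\Pi_i$ be the set of matrices whose $j$th row is a subgradient of the component $F_{ij}$ at some point. Different rows may use different points. For $H\in\Pi_i$, define
$$Q_H(v):=\|v\|^2-\|Hv\|^2 .$$

**Lemma 1** *Every $H\in\Pi_i$ is entrywise nonnegative and satisfies $\|H\|\le1$. Thus $Q_H$ is a positive semidefinite quadratic form. Moreover, for all $v,w$,*
$$2\langle Hv_+,Hv_-\rangle\le Q_H(v),\qquad Q_H(v\wedge w)\lesssim Q_H(v)+Q_H(w).\tag{2.1}$$
*If $H_j$ is the $j$th row of $H$ and $a$ is any subgradient of $F_{ij}$, then*
$$2(H_j\cdot v)\,\big((a-H_j)\cdot v\big)\ \le\ (a\cdot v)^2-(H_j\cdot v)^2\ \le\ Q_H(v).\tag{2.2}$$

*Proof* Subgradients of nondecreasing functions are nonnegative. The subgradient inequalities give a vector $b$ with $Hy+b\le F_i(y)$ for all $y$. For $v\ge0$ and $t>0$, it follows that
$$t\|Hv\|\le\|F_i(tv)-b\|\le t\|v\|+\|F_i(0)-b\|.$$
Letting $t\to\infty$ gives $\|Hv\|\le\|v\|$. For general $v$, use $|Hv|\le H|v|$.

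Next, $Q_H(v)=Q_H(v_+)+Q_H(v_-)+2\langle Hv_+,Hv_-\rangle$, and all three terms are nonnegative. Since $v\wedge w=v-(v-w)_+$, this proves (2.1). Finally, replacing the $j$th row of $H$ by $a$ gives another element of $\Pi_i$, and hence a contraction. This proves (2.2). ∎

Property (2.1) is the familiar Markov property of Dirichlet forms. Property (2.2) is where the row-by-row structure enters.

### 2.2 Gap Function and Its Decomposition

For the analysis only, fix subgradient matrices $J_i$ of $F_i$ at $y^*_{i-1}$. Write $Q_i:=Q_{J_i}$ and $\Phi_{i,s}:=J_i\cdots J_{s+1}$, with $\Phi_{s,s}:=I$.

A *lower estimate* is a sequence $\ell=(\ell_0,\dots,\ell_k)$ with $\ell_0=y_0$ and $-\mathbf 1\le\ell_i\le y_i^*$. Its errors, residuals and *gap function* are
$$z_i:=y_i^*-\ell_i,\qquad r_i:=z_i-J_iz_{i-1},\qquad \mathcal G(\ell):=\sum_{i=1}^k\langle z_i,(r_i)_+\rangle .$$
The residuals are affine functions of $\ell$, and $\mathcal G(\ell)\le4km$.

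For $1\le s<k$, let $|s|_2$ be the largest power of two dividing $s$, and put $I_s:=\{s+1,\dots,s+|s|_2\}$. These intervals have length at most $k/2$. Each index lies in at most one of them for each length, and so in at most $L$ of them. The second part of the next result is a dyadic decomposition of Rademacher–Menshov type.

**Proposition 1** *Every lower estimate satisfies*
$$\max_i\|z_i\|^2\le2\mathcal G(\ell),\qquad\sum_iQ_i(z_{i-1})\le2\mathcal G(\ell).\tag{2.3}$$
*There are also numbers $c_s\in[0,2\sqrt m]$ with $\sum_sc_s^2\le2L\,\mathcal G(\ell)$ such that*
$$J_iz_{i-1}\le\sum_{s:\,i\in I_s}c_s\,\Phi_{i,s}\mathbf 1\qquad\text{for all }i.\tag{2.4}$$

*Proof* Suppose $0\le v_i\le J_iv_{i-1}+(r_i)_+$. Taking the inner product with $v_i$ and using Young's inequality gives
$$\|v_i\|^2\le\|v_{i-1}\|^2-Q_i(v_{i-1})+2\langle v_i,(r_i)_+\rangle.\tag{2.5}$$
Summing with $v=z$ and $z_0=0$ proves (2.3).

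Now fix $s$, put $s^-:=s-|s|_2$, and take $v_i:=(z_i-\Phi_{i,s^-}z_{s^-})_+$ for $s^-\le i\le s$. This sequence satisfies the hypothesis of (2.5), starts at zero, and obeys $v_i\le z_i\le 2\cdot\mathbf 1$. With $c_s:=\|v_s\|$, we obtain
$$c_s^2\le2\sum_{s^-<i\le s}\langle z_i,(r_i)_+\rangle,\qquad z_s\le\Phi_{s,s^-}z_{s^-}+c_s\mathbf 1 .$$
Each index lies in at most $L$ of the intervals $(s^-,s]$, which bounds $\sum c_s^2$. To prove (2.4), iterate the last inequality from $s=i-1$ down to zero and multiply by $J_i$. Every nonzero $s$ encountered satisfies $i\in I_s$. ∎

## 3 Parallel Dual Method

Fix $k\ge2$ and a target accuracy $\epsilon\le1/2$. For a sufficiently small absolute constant $c_0>0$, set
$$\zeta:=c_0\Big(\frac{\epsilon}{km}\Big)^4,\qquad\Lambda:=\lceil\ln(1/\zeta)\rceil,\qquad C_1:=(m\Lambda)^5,\qquad T:=m^{16}\Lambda^{20}.$$
Let $\mathcal D$ be the set of powers of two in $[\zeta^3,\zeta^{-3}]$. Then $|\mathcal D|\lesssim\Lambda$ and $L\le\Lambda$. Decreasing $c_0$ makes $\Lambda$ as large as we wish.

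### 3.1 Guides

Proposition 1 bounds the errors in terms of the unknown vectors $\Phi_{i,s}\mathbf 1$. We construct known vectors that dominate them, which we call *guides*. They come from running the layers at a large scale.

For each $s$, consider the chain
$$\tilde F_i(y):=\frac{F_i(8ky)}{8k}+\frac1{2k}\mathbf 1,\qquad i\in I_s,\tag{3.1}$$
with input $g_s^s:=\mathbf 1$. Let $g_i^s$, $i\in I_s$, approximate its trajectory to within $1/(16k)$ in norm, and put $\bar J_i^s:=F_i'(8k\,g^s_{i-1})\in\Pi_i$. After all variables are divided by $2\sqrt m$, (3.1) is a normalized chain with an admissible input. Its length is at most $k/2$, so the guides can be computed recursively.

**Lemma 2** *For $i\in I_s$,*
$$J_ig^s_{i-1}\ \le\ g_i^s\ \le\ \bar J_i^sg^s_{i-1}+\tfrac1k\mathbf 1 .\tag{3.2}$$
*Consequently, $g_i^s\ge\Phi_{i,s}\mathbf 1\ge0$ and $\|g_i^s\|\le2\sqrt m$.*

*Proof* Write $g=g_{i-1}^s$. By nonexpansiveness, $\|g_i^s-\tilde F_i(g)\|\le1/(8k)$. The subgradient inequalities at $y^*_{i-1}$ and at $8kg$ give
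$$8kJ_ig-2\cdot\mathbf 1\le F_i(8kg)\le 8k\bar J_i^sg+\mathbf 1.$$
Substituting into (3.1) proves (3.2). The remaining claims follow by induction and Lemma 1. ∎

### 3.2 Cuts and Dual Updates

Fix a row $(i,j)$. Each slope $a\in[0,1]^m$ defines an affine minorant of $F_{ij}$ on $Y$,
$$A_a(y):=a\cdot y+\min_{y'\in Y}\{F_{ij}(y')-a\cdot y'\},$$
which is concave in $a$. A *cut for $a$* is an affine function $\hat A$ with nonnegative slope such that $A_a-\zeta\le\hat A\le F_{ij}$ on $Y$. Let $a^*$ be the $j$th row of $J_i$. Since $y^*_{i-1}\in Y$, the residual of any lower estimate is
$$r_{ij}=A_{a^*}(\ell_{i-1})-\ell_{ij}.\tag{3.3}$$

A phase of the method starts from a lower estimate $\ell$ and produces lower estimates $\ell^1,\dots,\ell^T\ge\ell$. Write $\Delta_i^t:=\ell^t_i-\ell_i$. In this subsection we abbreviate $\Delta^t_{i-1}$ to $\Delta^t$.

For each $s$ with $i\in I_s$ and each $\lambda,\mu\in\mathcal D$, the row runs the following dual update. Let $\bar a$ be the $j$th row of $\bar J_i^s$. After $\Delta^t$ is known, compute a *hint* $\theta_t$ with
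$$\big|\theta_t-\bar a\cdot(\Delta^t\wedge\lambda g^s_{i-1})\big|\le\zeta .$$
Put $V_t:=\zeta^2I+\sum_{\tau\le t}\Delta^\tau(\Delta^\tau)^\top$ and $q_t:=(\Delta^t)^\top V_{t-1}^{-1}\Delta^t$. Call step $t$ *regular* if $q_t\le1$. Define
$$\Psi_t(a):=\sum_{\tau\le t,\ \tau\text{ regular}}A_a(\ell_{i-1}^\tau)-\frac1{2\mu}\Big[\zeta^2\|a\|^2+\sum_{\tau\le t}(a\cdot\Delta^\tau-\theta_\tau)^2\Big],$$
$$a_t:=\arg\max_{a\in[0,1]^m}\ \{\Psi_{t-1}(a)+A_a(\ell_{i-1})\}.\tag{3.4}$$
The slope $a_t$ depends only on steps before $t$, so all rows of all layers can be updated simultaneously. The next proof uses the log-determinant argument from online regression [17, 2, 9].

**Lemma 3** *Let $N:=2m\ln(1+4T/\zeta^2)\lesssim m\Lambda$, and let $W:=\zeta^2+\sum_{t\le T}(a^*\cdot\Delta^t-\theta_t)^2$. At most $N$ steps are not regular. For some $\mu\in\mathcal D$,*
$$\sum_{t\text{ regular}}\big[A_{a^*}(\ell^t_{i-1})-A_{a_t}(\ell^t_{i-1})\big]\le2\sqrt{NW}.$$

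*Proof* Since $\|\Delta^t\|^2\le4m$,
$$\sum_t\min\{1,q_t\}\le2\sum_t\ln(1+q_t)=2\ln\frac{\det V_T}{\det V_0}\le N .$$
This proves the first claim.

The objective in (3.4) is strongly concave with matrix $V_{t-1}/\mu$, and $A_a(\ell^t_{i-1})=A_a(\ell_{i-1})+a\cdot\Delta^t$. A regular step therefore satisfies
$$\max\Psi_t\le\max\Psi_{t-1}+A_{a_t}(\ell_{i-1}^t)+\mu q_t/2 .$$
At any other step, $\max\Psi_t\le\max\Psi_{t-1}$. Sum these inequalities and use $\max\Psi_0=0$ and $\max\Psi_T\ge\Psi_T(a^*)$. The sum in the statement is then at most $W/(2\mu)+\mu N/2$. Since $\zeta^2\le W\lesssim mT$, the grid $\mathcal D$ contains a number within a factor of two of $\sqrt{W/N}$. ∎

### 3.3 The Algorithm

**Algorithm 1** Parallel Dual Method

*Input:* a normalized chain, an admissible $y_0$, and an accuracy $\epsilon$.

1. If $k=1$, return the linearization of $F_1$ at $y_0$, lowered slightly to allow for oracle error.
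2. Compute the guides for all $s$ by simultaneous recursive calls.
3. Set $\ell_0:=y_0$ and $\ell_i:=-\mathbf 1$ for $i\ge1$.
4. Repeat the following phase $\lceil\log_2(16km/\epsilon^2)\rceil$ times.
   - (a) For every row $(i,j)$, add cuts for the subgradients of $F_{ij}$ at $\ell_{i-1}$ and at all points $\ell_{i-1}+2\lambda g^s_{i-1}$, where $i\in I_s$ and $\lambda\in\mathcal D$.
   - (b) For $t=1,\dots,T$, add cuts for the slopes (3.4), for all rows and all $(s,\lambda,\mu)$ at once. Then, without oracle calls, set $\ell_0^t:=y_0$ and
   $$\ell^t_{ij}:=\max\Big\{\ell_{ij},\ \max_{\text{cuts }\hat A\text{ of row }(i,j)}\hat A(\ell^t_{i-1})\Big\},\qquad i=1,\dots,k.$$
   - (c) Replace $\ell$ by $\ell^+:=\frac1T\sum_t\ell^t$.
5. Return $\ell$ and the cuts.

By monotonicity and induction on $i$, we have $\ell_i\le\ell_i^t\le y_i^*$. Hence all iterates are lower estimates, and $0\le\Delta^t_i\le z_i$.

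## 4 Convergence Analysis

Fix a phase with starting estimate $\ell$, errors $z$ and gap $\mathcal G:=\mathcal G(\ell)$. Give row $(i,j)$ the weight
$$w_{ij}:=(J_iz_{i-1})_j\in[0,2\sqrt m].$$

### 4.1 Prediction Bounds for Individual Rows

The next proposition is the main step. It says that one of the hints predicts the unknown quantity $a^*\cdot\Delta$, with weighted errors whose sum over the layers depends only logarithmically on $k$. The proof truncates at several levels, in the manner of De Giorgi's energy estimates.

**Proposition 2** *Let $4\le C\le C_1$. There are numbers $E_i\ge0$ with*
$$\sum_iE_i\lesssim C^2m\Lambda^4\,\mathcal G\tag{4.1}$$
*and the following property. For every row with $w_{ij}\ge\zeta$, there are $s$ with $i\in I_s$ and $\lambda\in\mathcal D$ such that*
$$\big|a^*\cdot\Delta-\bar a\cdot(\Delta\wedge g)\big|+\big[(a-a^*)\cdot(2g-\Delta)\big]_+\ \lesssim\ \frac{E_i+Q_i(\Delta)}{C\,w_{ij}}\tag{4.2}$$
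*for all $0\le\Delta\le z_{i-1}$ and all subgradients $a$ of $F_{ij}$. Here $g:=\lambda g^s_{i-1}$, and $a^*$ and $\bar a$ are the $j$th rows of $J_i$ and $\bar J^s_i$.*

*Proof* **Step 1: definition of $E_i$.** Put $\kappa_s:=8CLc_s$, with $c_s$ from Proposition 1. Consider $i\in I_s$ and $\lambda\in\mathcal D$ with $\lambda\le\kappa_s$. Abbreviate $J=J_i$, $\bar J=\bar J_i^s$ and $Q=Q_i$, and put
$$g:=\lambda g_{i-1}^s,\qquad g':=\lambda g_i^s,\qquad\varphi:=\kappa_s\Phi_{i-1,s}\mathbf 1,\qquad\varphi':=J\varphi .$$
For $\beta=1,2,3$, define
$$\psi_\beta:=(\varphi-\beta g)_+,\qquad\psi'_\beta:=(\varphi'-\beta g')_+,\qquad\delta_\beta:=\|\psi_\beta\|^2-\|\psi_\beta'\|^2 .$$
Since $g'\ge Jg$, we have $0\le\psi_\beta'\le J\psi_\beta$. Thus every term on the right of
$$\delta_\beta=Q(\psi_\beta)+\sum_l\big[(J\psi_\beta)_l^2-(\psi'_\beta)_l^2\big]\tag{4.3}$$
is nonnegative. If $(\psi'_\beta)_l>0$, the $l$th bracket is at least
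$$2(\psi_\beta')_l\,(J\psi_\beta-\psi'_\beta)_l=2(\psi_\beta')_l\,\big[\beta(g'-Jg)+J(\beta g-\varphi)_+\big]_l .\tag{4.4}$$
Also define $\delta_0:=\|g\|^2-\|g'\|^2+3\lambda\|g'\|_1/k$. By (3.2),
$$(g'_l)^2-(\bar Jg)_l^2\le2\lambda g_l'/k\qquad\text{for every }l.\tag{4.5}$$
Since $\|\bar Jg\|\le\|g\|$, it follows that $\delta_0\ge\lambda\|g'\|_1/k$.

Let $E(i,s,\lambda):=\delta_0+\delta_1+\delta_2+\delta_3$. The squared norms telescope over $i\in I_s$, and $\|g'\|_1\le2\lambda m$. Therefore
$$\sum_{i\in I_s}E(i,s,\lambda)\lesssim m\kappa_s^2 .$$
Let $E_i$ be the sum of $E(i,s,\lambda)$ over all the pairs $(s,\lambda)$ considered. Then $\sum_iE_i\lesssim m|\mathcal D|C^2L^2\sum_sc_s^2$, and Proposition 1 gives (4.1).

**Step 2: choice of $s$ and $\lambda$.** Fix a row with $w:=w_{ij}\ge\zeta$. By (2.4), some $s$ with $i\in I_s$ has $c_s(\Phi_{i,s}\mathbf 1)_j\ge w/L$, that is, $\varphi'_j\ge8Cw$. Choose the power of two $\lambda$ for which $\gamma:=g'_j=\lambda(g_i^s)_j$ satisfies
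$$4\gamma\le\varphi_j'<8\gamma .$$
Then $\gamma\ge Cw$. Lemma 2 gives $\zeta/\sqrt m\le\lambda\le\kappa_s/4\le4C_1L\sqrt m$, so $(s,\lambda)$ is one of the pairs in Step 1.

Write $E:=E(i,s,\lambda)$. It suffices to bound the left side of (4.2) by a constant times
$$\omega:=(E+Q(\Delta))/\gamma .$$

**Step 3: a contraction that nearly preserves $\|g\|$.** Let $S:=\{l:\varphi'_l\ge2g'_l\}$, and note that $j\in S$. Let $H\in\Pi_i$ take its rows from $J$ on $S$ and from $\bar J$ outside $S$.

On $S$ we have $\psi_1'\ge g'$. Thus (4.3) and (4.4) give
$$\sum_{l\in S}\big[(g_l')^2-(Jg)_l^2\big]\le2\sum_{l\in S}g_l'\,(g'-Jg)_l\le\delta_1 .$$
Using (4.5) outside $S$, we obtain
$$Q_H(g)\le\delta_0+\delta_1\le E.\tag{4.6}$$

Put $\chi:=g\wedge\psi_2=\psi_2-\psi_3$. By (4.3), $Q(\chi)\lesssim E$. Outside $S$ we have $\psi_2'=0$, so (4.3) also gives $\sum_{l\notin S}(J\psi_2)_l^2\le\delta_2$. Hence
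$$Q_H(v)\le Q(v)+\sum_{l\notin S}(Jv)_l^2\le Q(v)+E\qquad\text{whenever }0\le v\le\chi.\tag{4.7}$$
Finally, $(\psi_3')_j\ge\gamma$ and $g-\chi\le(3g-\varphi)_+$. Applying (4.4) with $\beta=3$ and $l=j$ yields
$$(\gamma-a^*\cdot g)+a^*\cdot(g-\chi)\le E/(2\gamma),\tag{4.8}$$
where both terms on the left are nonnegative.

**Step 4: the case $E>\gamma^2/4$.** Here $\gamma\lesssim\sqrt E\lesssim\omega$. By (2.2) and (4.6), every subgradient $a$ of $F_{ij}$, including $\bar a$, satisfies $a\cdot g\le\sqrt{\gamma^2+E}\lesssim\omega$. Also $a^*\cdot\Delta\le w\le\gamma$. Since all the vectors involved are nonnegative, (4.2) follows.

**Step 5: the case $E\le\gamma^2/4$.** By (4.8), $a^*\cdot g\ge a^*\cdot\chi\ge3\gamma/4$. On the other hand, $a^*\cdot\Delta\le w\le\gamma/4$. Thus $u:=\Delta-\chi$ satisfies $a^*\cdot u_-\ge\gamma/2$. Put $h:=\Delta\wedge g$. The first inequality in (2.1) gives
$$0\le a^*\cdot(\Delta-h)\le a^*\cdot u_+\le Q(u)/\gamma\lesssim\omega.\tag{4.9}$$

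Next put $v:=\Delta\wedge\chi$. Both $v$ and $\chi-v$ lie between $0$ and $\chi$, and by (2.1) both have $Q$-value $\lesssim E+Q(\Delta)$. Consider
$$U_-:=2g-v,\qquad U_+:=3g-(\chi-v).$$
Both vectors dominate $g$, so $a^*\cdot U_\pm\ge\gamma/2$. By (4.6) and (4.7), $Q_H(U_\pm)\lesssim E+Q(\Delta)$. Since $H_j=a^*$, inequality (2.2) gives
$$(a-a^*)\cdot U_\pm\lesssim\omega .$$
Because $0\le h-v\le g-\chi$, we have $U_\pm-(g-\chi)\le2g\pm h\le U_\pm$. Using $a,a^*\ge0$ and (4.8), we conclude that
$$(a-a^*)\cdot(2g\pm h)\le(a-a^*)\cdot U_\pm+a^*\cdot(g-\chi)\lesssim\omega.\tag{4.10}$$

The second term in (4.2) is now bounded by (4.9) and (4.10), since
$$(a-a^*)\cdot(2g-\Delta)\le(a-a^*)\cdot(2g-h)+a^*\cdot(\Delta-h).$$
For the first term, (3.2) gives $(a^*-\bar a)\cdot g\le\lambda/k\le\delta_0/\gamma\le\omega$. Taking $a=\bar a$ in (4.10), we get
$$\pm(\bar a-a^*)\cdot h=(\bar a-a^*)\cdot(2g\pm h)+2(a^*-\bar a)\cdot g\lesssim\omega .$$
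Together with (4.9), this completes the proof. ∎

### 4.2 Contraction of the Gap Function

**Proposition 3** *If $c_0$ is small enough, every phase satisfies $\mathcal G(\ell^+)\le\mathcal G/2+\epsilon^2/8$.*

*Proof* Let $r^t$ and $r^+=\frac1T\sum_tr^t$ be the residuals of $\ell^t$ and $\ell^+$. By (3.3), any cut for a slope $a$ that is available at step $t$ gives
$$r^t_{ij}\le A_{a^*}(\ell^t_{i-1})-A_a(\ell^t_{i-1})+\zeta.\tag{4.11}$$
If $a$ is a subgradient at $\ell_{i-1}+p$, then $A_a\ge F_{ij}\ge A_{a^*}$ at that point. In this case,
$$r_{ij}^t\le(a-a^*)\cdot(p-\Delta^t_{i-1})+\zeta.\tag{4.12}$$
Taking $p=0$ shows that $r^t_{ij}\le w_{ij}+\zeta$, and the same bound holds for $r^+_{ij}$.

Let $\ell'$ be either some $\ell^t$ or $\ell^+$, with errors $z'\le z$ and residuals $r'$. Then $z'_{ij}\le w_{ij}+(r'_{ij})_+$. Treating the rows with $w_{ij}<\zeta$ separately gives
$$\mathcal G(\ell')\le3\sum_{w_{ij}\ge\zeta}w_{ij}(r'_{ij})_++6km\zeta^2.\tag{4.13}$$

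We first bound $D_t:=\sum_iQ_i(\Delta^t_{i-1})$. The increment $\Delta^t$ is the difference of the errors of $\ell$ and $\ell^t$, so (2.3) gives $D_t\le4\mathcal G+4\mathcal G(\ell^t)$. Combine (4.12) for $p=2g$ with Proposition 2 and (4.13):
$$D_t\lesssim\mathcal G+\frac mC\big(C^2m\Lambda^4\mathcal G+D_t\big)+km^2\zeta .$$
Taking $C$ to be a sufficiently large constant multiple of $m$, we can absorb $D_t$ into the left side. Hence
$$D_t\lesssim m^3\Lambda^4\mathcal G+km^2\zeta.\tag{4.14}$$

Now apply Proposition 2 again, with $C=C_1$. Fix a row with $w_{ij}\ge\zeta$ and its pair $(s,\lambda)$, and put
$$\omega_t:=\frac{E_i+Q_i(\Delta^t_{i-1})}{C_1w_{ij}} .$$
In Lemma 3 we have $W\lesssim\sum_t\omega_t^2+T\zeta^2$. That lemma and (4.11) bound the sum of $r^t_{ij}$ over the regular steps. Each of the at most $N$ other steps has $r^t_{ij}\lesssim\omega_t+\zeta$, by (4.12) and (4.2). The Cauchy–Schwarz inequality then gives
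$$r^+_{ij}\lesssim\frac{\sqrt N}T\Big(\sum_t\omega_t^2\Big)^{1/2}+\sqrt N\zeta\le\frac{\sqrt N}{C_1w_{ij}}\Big(\frac{E_i}{\sqrt T}+\frac1T\sum_tQ_i(\Delta^t_{i-1})\Big)+\sqrt N\zeta .$$
Insert this into (4.13), and use (4.1), (4.14) and $N\lesssim m\Lambda$:
$$\mathcal G(\ell^+)\lesssim\frac{m^{3/2}\Lambda^{1/2}}{C_1}\Big(\frac{C_1^2m\Lambda^4}{\sqrt T}+m^3\Lambda^4\Big)\mathcal G+km^2\Lambda\zeta\ \lesssim\ \frac{\mathcal G}{\sqrt{m\Lambda}}+\sqrt{c_0}\,\epsilon^2 .$$
The claim follows when $c_0$ is small enough. ∎

### 4.3 Round Complexity

**Theorem 1** *Consider a normalized chain with an admissible input, and let $\epsilon\le1/2$. With exact first-order oracles, Algorithm 1 returns a lower estimate with $\max_i\|y_i^*-\ell_i\|\le\epsilon$. It uses*
$$O\big(m^{18}\log^{24}(km/\epsilon)\big)$$
*rounds and $\mathrm{poly}(k,m,\log(1/\epsilon))$ calls. The same holds if every oracle answer has an error of at most $(\epsilon/(km))^{c}$, for a sufficiently large absolute constant $c$.*

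*The cuts also define an explicit, componentwise convex, nondecreasing map $G$. It satisfies $G\le F_k\circ\cdots\circ F_1$ at all admissible inputs, and $G(y_0)\ge y_k^*-\epsilon\mathbf 1$.*

*Proof* The case $k=1$ is immediate, and we use induction on $k$. The guides are correct by the induction hypothesis. Since the initial gap is at most $4km$, Proposition 3 shows that the final gap is at most $\epsilon^2/2$. The accuracy follows from (2.3).

We next count rounds. Computing the intercept of $A_a$ is a convex minimization over $Y$. The center-of-gravity method solves it to any accuracy polynomial in $\zeta$ in $O(m\Lambda)$ rounds.

An approximate minimizer $y'$ also gives the affine function $a'\mapsto F_{ij}(y')-a'\cdot y'$. This function majorizes the intercept, viewed as a function of the slope, and is nearly tight at $a$. The objective in (3.4) is a positive multiple of the intercept, with coefficient at most $T$, plus an explicit concave quadratic. A second center-of-gravity method therefore maximizes it in $O(m^2\Lambda^2)$ rounds. Its modulus of strong concavity is at least $\zeta^2/\mu$, so we can locate $a_t$ to within $\zeta/(8\sqrt m)$. This suffices for a cut, because $|A_a-A_{a'}|\le2\sqrt m\|a-a'\|$ on $Y$. All these computations, and the hints, tolerate oracle errors that are polynomial in $\zeta$.

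There are $O(\Lambda)$ phases with $T$ steps each. The recursive calls run simultaneously, have length at most $k/2$, and need accuracy $1/(32k\sqrt m)$ after normalization. This accuracy does not depend on $\epsilon$. Thus each of the $O(\Lambda)$ recursion levels adds $O(Tm^2\Lambda^3)$ rounds, which gives the stated bound. A recursive call containing a given layer is determined by a decreasing sequence of dyadic lengths. So each layer takes part in at most $k$ calls of the algorithm, and the total number of oracle calls is polynomial.

Finally, let $G_{ij}$ be the maximum of $-1$ and all cuts of row $(i,j)$, and put $G:=G_k\circ\cdots\circ G_1$. True trajectories from admissible inputs lie in $Y$. By monotonicity, they dominate the corresponding trajectories of the $G_i$. Conversely, induction shows that every iterate of the algorithm lies below the trajectory of the $G_i$ from $y_0$. Hence $G(y_0)\ge\ell_k$. ∎

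We now return to the indexing of (1.1).

**Theorem 2** *Suppose that Assumption 1 and (1.2) hold, and let $0<\epsilon\le R/2$ and $0<\beta<1$.*

*a) Given $x\in X$, one can compute an affine function $l$ that, with probability at least $1-\beta$, satisfies $l\le f$ on $X$ and $l(x)\ge f(x)-\epsilon$. The number of rounds is $(m\log(kmR/\epsilon))^{O(1)}$.*

*b) With probability at least $1-\beta$, one can find an $\epsilon$-optimal solution of (1.1) in $d\,(m\log(kmR/\epsilon))^{O(1)}$ rounds.*

*In both cases the number of oracle calls is polynomial in $k$, $m$, $d$, $R/\epsilon$, $1+\sigma$ and $1/\beta$.*

*Proof* For $i<k$, replace $f_i$ by the $1$-Lipschitz map $y\mapsto(P_i/R)f_i(Ry/P_{i+1})$. Pad with zero coordinates and identity layers to obtain a normalized chain. Put $h:=(P_k/R)f_k$. At input $h(x)$, the first output of the chain is $f(x)/R$. By (1.2), every point within distance $1/2$ of $h(X)$ is admissible.

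Replace each oracle call by an average of simultaneous independent calls. By Chebyshev's inequality and a union bound, polynomial batch sizes give all the accuracies required below and in Theorem 1, with probability at least $1-\beta$. This adds no rounds.

For a), estimate the linearization of $h$ at $x$ and lower it slightly. This gives an affine map $l_0$ with $l_0\le h$ on $X$ and $\|l_0(x)-h(x)\|\le\epsilon/(2R)$. Apply Theorem 1 at $y_0=l_0(x)$ with accuracy $\epsilon/(2R)$. Let $l_1$ be a supporting affine function of the first component of $G$ at $y_0$. Its slope is nonnegative. Hence $l:=R\,l_1\circ l_0$ satisfies $l\le R\,l_1\circ h\le f$ on $X$. Since the chain is $1$-Lipschitz, $l(x)\ge f(x)-\epsilon$.

For b), note that $|f|\le R/2$ on $X$. Run the center-of-gravity method in the affine hull of $X$ for $O(d\log(R/\epsilon))$ steps. Answer its queries by a), with accuracy a small multiple of $\epsilon$ and with $\beta$ divided by the number of steps. ∎

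Some polynomial dependence on $d$ in b) is necessary even when $k=1$ [4].

## 5 Lower Bound for the Maximum Norm

We now construct narrow chains that are nonexpansive in the maximum norm and need polynomially many rounds. As in [13, 4], hidden vectors must be discovered one at a time, and a convex "wall" in the sense of [4] conceals them. Each wall weakens the signal slightly, which by itself limits a narrow chain to few hidden steps. The new ingredient is a recursive amplifier that repairs this loss.

### 5.1 Codes and Gates

Let $\mathcal B$ be the class of maps each of whose components is a maximum of finitely many linear forms, with nonnegative coefficients summing to at most one. This class is closed under composition. Its members are nondecreasing, sublinear and nonexpansive in the maximum norm, and they map $\mathbf 1$ to a vector at most $\mathbf 1$.

Fix an integer $n$ and a power of two $q\le2^{2n}$, and put $\gamma:=2n/q$. A *key* is an element of $\{0,1\}^n$. A *string* is a pair $\sigma=(a,p)$ of keys. We identify a string with the polynomial over $\mathbb F_q$, of degree less than $2n$, that has these binary coefficients.

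Let $e_\sigma\in\{0,1\}^{q^2}$ be the indicator of the graph of this polynomial, and define the *score* $S_\sigma(y):=\langle e_\sigma,y\rangle/q$. Then $S_\sigma(e_\sigma)=1$, while $S_\sigma(e_\tau)\le\gamma$ for $\tau\ne\sigma$.

The *list* of $y$ consists of the $q$ strings with the largest scores, with a fixed rule for ties. Let $\mathsf W(y)$ be their average score. The *gate* $[\sigma\to\sigma']$, with *trigger* $\sigma$, is the following map in $\mathcal B$. It equals $\max\{\mathsf W(y),S_\sigma(y)\}$ on the support of $e_{\sigma'}$, and $\mathsf W(y)$ elsewhere.

Since $\mathsf W(e_\tau)\le2\gamma$ for every $\tau$, the gate maps $e_\sigma$ to a vector between $e_{\sigma'}$ and $e_{\sigma'}+2\gamma\mathbf 1$. It maps every other $e_\tau$ below $2\gamma\mathbf 1$.

If the trigger is not on the list of $y$, the gate's value is $\mathsf W(y)\mathbf 1$. In that case we let its oracle return, in every row, the subgradient of $\mathsf W$ determined by the list. This answer does not depend on $\sigma$ or $\sigma'$.

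### 5.2 Amplification

Call $G\in\mathcal B$ a *$\lambda$-carrier from $a$ to $a'$* if
$$e_{(a',0)}\le G(e_{(a,0)})\le e_{(a',0)}+\lambda\mathbf 1 .$$
By monotonicity and sublinearity, the parameters $\lambda$ add when consecutive carriers are composed.

**Lemma 4** *From a $(1/n)$-carrier $G$ from $a$ to $a'$, one can build a $12n\gamma$-carrier from $a$ to $a'$. The construction uses $nq^2$ copies of $G$, the gate $[(a,a')\to(a',0)]$, and maps in $\mathcal B$ that do not depend on $a$, $a'$ or $G$.*

*Proof* The construction has $n$ stages, and stage $t$ writes the $t$th bit of $a'$. Given the input $y$ of the stage, compute for each $(u,v)\in\mathbb F_q^2$ and each $b\in\{0,1\}$
$$y^{u,v}:=\max_{\tau=(\alpha,p):\ \tau(u)=v}S_\tau(y)\,e_{(\alpha,0)},\qquad B_b^{u,v}:=\max_{\alpha:\ \alpha_t=b}S_{(\alpha,0)}\big(G(y^{u,v})\big).$$
An empty maximum is zero. Let $\tau[b]$ denote $\tau$ with the $t$th bit of its second half set to $b$. The output of the stage is
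$$\max_{\tau,b}\ \Big(\frac1q\sum_uB_b^{u,\tau(u)}\Big)\,e_{\tau[b]},$$
where $\tau$ ranges over the strings in which that bit is zero.

Suppose that the input is $e_\sigma$, where $\sigma=(a,p)$ and $p_t=0$. All quantities above then lie in $[0,1]$. There are two cases.

- If $v\ne\sigma(u)$, then $y^{u,v}\le\gamma\mathbf 1$, so both numbers $B^{u,v}_b$ are at most $\gamma$.
- If $v=\sigma(u)$, then $e_{(a,0)}\le y^{u,v}\le e_{(a,0)}+\gamma\mathbf 1$. So $B^{u,v}_b=1$ for $b=a_t'$, and $B_b^{u,v}\le1/n+2\gamma$ for the other bit.

Any $\tau\ne\sigma$ agrees with $\sigma$ on at most a fraction $\gamma$ of the points $u$. Its two averages are therefore at most $2\gamma$. Hence the output lies between
$$e_{\sigma[a'_t]}\qquad\text{and}\qquad e_{\sigma[a_t']}+\tfrac1ne_{\sigma[1-a_t']}+2\gamma\mathbf 1 .$$

Start from $e_{(a,0)}$ and apply all $n$ stages. By monotonicity, sublinearity and $(1+1/n)^n\le3$, the result lies between $e_{(a,a')}$ and
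$$\sum_pn^{-\mathrm{dist}(p,a')}e_{(a,p)}+6n\gamma\mathbf 1,$$
where $\mathrm{dist}$ is Hamming distance. The coefficients in the sum total at most $3$. After the final gate, the output therefore lies between $e_{(a',0)}$ and $e_{(a',0)}+(6\gamma+6n\gamma)\mathbf 1$. ∎

### 5.3 The Hard Instance

**Theorem 3** *Fix $\delta\in(0,1/3)$ and $p\ge1$. For all sufficiently large $k$, there is a distribution over problems (1.1) with $X=[0,1]$, width $m=(\log k)^{O(1)}$ and exact first-order oracles that has the following properties. All layers are convex and nonexpansive in the maximum norm, and all but the innermost are nondecreasing. Any randomized method that uses at most $k^{1/3-\delta}$ rounds, with at most $k^p$ calls per round, finds a $1/20$-optimal solution with probability at most $1/2+o(1)$. The same bound holds for estimating $f(1)$ to within $1/20$.*

*Proof* Let $n:=\lceil(p+3)\log_2k\rceil$ and $c:=n^D$, where the integer $D$ depends only on $\delta$. Let $q$ be a power of two in $[24cn^3,48cn^3)$. Then $12cn\gamma\le1/n$.

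Put $\Theta:=5cnq^2=O(c^3n^7)$. Let $H$ be the largest integer with $\Theta^H\le k-2$, and put $T:=c^H$. For large enough $D$ we have $c\ge\Theta^{1/3-\delta/2}$, and so $k^{1/3-\delta}<T\le k^{1/3}$ when $k$ is large. Fix a key $a^0$, and draw keys $a^1,\dots,a^T$ independently and uniformly.

*Construction.* The carriers of level zero are the gates $[(a^{t-1},0)\to(a^t,0)]$. A carrier of level $h$ is obtained by amplifying $c$ consecutive carriers of level $h-1$ and composing them. By Lemma 4, all of these are $(1/n)$-carriers. The carrier of level $H$ goes from $a^0$ to $a^T$.

We lay this carrier out as a narrow chain. For each level, keep one register of $q^2$ coordinates and one table for the $2q^2$ numbers $B_b^{u,v}$. Process the pairs $(u,v)$ one at a time: load $y^{u,v}$ into the register of the level below, run its carrier, and record two table entries. Each layer copies the coordinates that it does not overwrite. The width is $O(Hq^2)$, and the length $k_h$ at level $h$ satisfies
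$$k_h\le c\big[n\big(q^2(k_{h-1}+2)+1\big)+1\big]\le\Theta k_{h-1},\qquad k_0=1 .$$

The innermost layer writes $x\,e_{(a^0,0)}$ into the top register, $1-x$ into one extra coordinate, and zero elsewhere. The outermost layer returns $\frac12\max_{\alpha:\,\alpha_1=1}S_{(\alpha,0)}$ of the top register, plus a quarter of the extra coordinate. Pad with identity layers to reach depth $k$. Then
$$f(x)=\theta x/2+(1-x)/4,$$
where $\theta=1$ if the first bit of $a^T$ is one, and $\theta\le1/n+\gamma\le1/4$ otherwise. A $1/20$-optimal point has $x\le1/5$ in the first case and $x\ge3/5$ in the second. Thus either task in the theorem determines that bit.

*Indistinguishability.* Only the gates depend on the random keys. Fix the method's internal randomness. Simulate it by answering, in round $t$, as if every gate whose trigger involves some $a^s$ with $s\ge t$ were the map $\mathsf W\mathbf 1$. The remaining gates involve only $a^0,\dots,a^t$. By induction, the simulated queries in round $t$ are independent of $a^t,\dots,a^T$.

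The simulation agrees with the real run unless, in some round $t$, the list of a query contains a string with one half equal to some $a^s$, $s\ge t$. This has probability at most
$$T\cdot k^p\cdot2q\cdot T\cdot2^{-n}=o(1).$$
After fewer than $T$ rounds, the simulated output is independent of $a^T$. It therefore identifies the first bit of $a^T$ with probability at most $1/2$. ∎

## 6 Applications

### 6.1 Stochastic Convex Networks

Consider layers of the form $F(y)=\mathbb E[\rho(W(\xi)y+b(\xi))]$. Here $W(\xi)\ge0$, and the activation $\rho$ is convex, nondecreasing, $1$-Lipschitz and applied componentwise. These are stochastic versions of the layers of input-convex networks [1], without skip connections.

We have $|F(y)-F(y')|\le\mathbb E[W(\xi)]\,|y-y'|$. So the layer is nonexpansive whenever $\|\mathbb E[W(\xi)]\|\le1$. If the oracles have bounded variance, Theorem 2 replaces a forward and backward pass through $k$ such layers by a number of rounds that is polylogarithmic in $k$.

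### 6.2 Optimal Stopping and Control

Let a Markov chain on $m$ states have transition matrix $P$ and a positive stationary distribution $\nu$. A stopping problem with random, time-dependent offers has layers
$$F_{ij}(y)=\mathbb E\big[\max\{b_i(j',\xi),\,y_{j'}\}\big],\qquad j'\sim P(j,\cdot).$$
These layers are convex and nondecreasing. They are nonexpansive in $L^2(\nu)$, a property used by Tsitsiklis and Van Roy [16]. After rescaling coordinate $j$ by $\sqrt{\nu_j}$, Theorem 1 computes all the value functions from sufficiently accurate layer oracles, in a number of rounds polylogarithmic in the horizon.

By contrast, the maps in $\mathcal B$ are Bellman operators of controlled Markov chains with termination and many actions. Theorem 3 shows that, in the same oracle model, general control needs a number of rounds that is polynomial in the horizon.

## 7 Conclusion

For monotone convex compositions, the sequential cost of nesting depends on the norm in which the layers are nonexpansive. In the Euclidean norm, the number of rounds is polynomial in the width and polylogarithmic in the depth, even for nonsmooth layers with stochastic oracles. In the maximum norm, it is polynomial in the depth already at polylogarithmic width.

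Three questions remain open. We have not determined the best dependence on the width in Theorem 2. We do not know whether its round bound can be combined with $O(1/\epsilon^2)$ samples. Finally, in the maximum norm, a gap remains between the exponent $1/3$ of Theorem 3 and the interior-point exponent $1/2$.
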